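# A Short Proof That Bayesian Decision Making in Groups Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hązła, Jadbabaie, Mossel and Rahimian showed that a Bayesian agent in a network faces an NP-hard problem after two rounds of opinion exchange, even when her posterior is promised to be exponentially close to zero or one. Their proof for binary actions relies on the inapproximability of vertex cover, and they treat revealed beliefs by a separate reduction. We prove both theorems with one elementary reduction from exact cover. It rests on the observation that two agents with opposite signals, who watch the same group of even size, both keep their opinions exactly when that group is tied. The posterior then has a closed form with two terms for each state. In our networks all signals have the same accuracy, which can be any fixed rational number in $(1/2,1)$.

**Key words:** Observational Learning, Bayesian Agents, NP-Hardness, Exact Cover

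## 1. Introduction

Members of a committee usually hear one another's opinions without seeing the evidence behind them. A rational member has to work out which evidence could have produced what she heard, bearing in mind that several colleagues may rely on the same sources. The study of such reasoning goes back to Aumann (1976), and Gale and Kariv (2003) formulated it for agents who act repeatedly on a network.

Hązła et al. (2021) proved that this reasoning is NP-hard, whether the agents announce only the more likely state or their entire belief. Moreover, it is hard to tell near-certainty in one state from near-certainty in the other. The known proofs for binary actions obtain this gap either from a deep inapproximability theorem or from a collection of gadgets followed by an amplification step. We show that neither is needed.

### 1.1. Our contributions

We prove Theorems 1 and 2 of Hązła et al. (2021) in full: hardness holds at time two, in both models, with a gap that is exponential in the number of agents. The only outside result we use is the NP-completeness of a standard exact cover problem, which involves no gap. Three features make the proof short.

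1. One network and one argument serve both models. The hard history says that none of the agent's neighbors changes her mind.
2. Each constraint is enforced by two agents with opposite signals. Their signals cancel in the posterior, so no corrections are needed.
3. All signals are symmetric and equally accurate. The likelihood of a signal profile therefore depends only on its sum, and just two sums are consistent with the history.

Section 2 describes the model. Section 3 states the results and draws some consequences of the proof, including hardness for other utility functions. Appendix A contains the complete reduction.

### 1.2. Related work

We know of two earlier proofs for binary actions. Hązła et al. (2021, Appendix A) start from the hardness of distinguishing graphs with a vertex cover on 85% of the vertices from graphs that need more than 99.9%. This follows from the 2-to-2 games theorem, completed by Khot et al. (2018). They then control the many feasible signal profiles with a Chernoff bound.

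Hązła et al. (2019, Section 3 of the arXiv version) reduce directly from 3-SAT, as a step toward PSPACE-hardness. That proof needs no inapproximability result. It composes threshold, counting, not-equal, variable and clause gadgets, and it creates the gap with two further agents whose signal probabilities are exponentially close to zero or one.

Our proof is closest to the reduction for *revealed beliefs* in Hązła et al. (2021, Appendix B). From it we take the source problem, the layers of set and element agents, and the plan of letting true covers outweigh one profile that is always feasible. Shifting a posterior with a block of known signals comes from their Appendix C. Imposing an equality by two thresholds, and letting one extra agent enter every constraint, both appear in Hązła et al. (2019). That disagreement reveals shared evidence to be weak is also a familiar idea; see Chen (2026) for a recent use in sequential learning.

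What we add is a form of the exact cover reduction that uses only the *direction* of each announced opinion and a single signal distribution. For revealed beliefs alone the saving is modest. The main gain is that the binary action theorem needs no proof of its own, and neither do the versions of the two theorems with i.i.d. signals.

Later hardness results concern different problems, such as ordering the agents in sequential learning (Úradník et al. 2025) or interpreting signals generated by circuits (Liu 2026).

## 2. The Group Decision Model

We use the model of Hązła et al. (2021), with the labels $0,1$ renamed $-1,+1$. The state $\theta\in\{-1,+1\}$ is uniformly distributed. Each of $n$ agents receives a private signal $s_j\in\{-1,+1\}$, and the signals are independent given $\theta$. A directed graph specifies the set $\mathcal N_j$ of agents whom $j$ observes, with $j\in\mathcal N_j$. The graph, the distributions and the rules of behavior are common knowledge.

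At each time $t=0,1,2,\ldots$, agent $j$ takes an action $a_{j,t}$. Her *history* $h_{j,t}$ consists of $s_j$ and the actions taken in $\mathcal N_j$ before time $t$. Her *belief* $\mu_{j,t}$ is the distribution of $\theta$ given $h_{j,t}$, and her action maximizes her current expected utility under this belief.

**Problem 1 (GROUP-DECISION).** The input is a graph with signal distributions, an agent $i$, a time $t$, and a history $h_{i,t}$ of positive probability. The task is to compute $a_{i,t}$.

### 2.1. Binary Actions and Revealed Beliefs

In the *binary action* model an agent is rewarded for guessing $\theta$, so she announces the more likely state. The rule for ties will not matter. In the *revealed belief* model she has a quadratic loss, so she announces $\mu_{j,t}(+1)$.

### 2.2. Margins and Belief Ratios

Fix a rational *accuracy* $p\in(1/2,1)$. In our instances every signal equals $\theta$ with probability $p$. Hardness for these instances implies hardness for general signal distributions.

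Let $r=\sqrt{p/(1-p)}>1$. In state $\theta$, a signal takes the value $s_j$ with probability $\sqrt{p(1-p)}\,r^{\theta s_j}$. Define the *margin* $M(s)$ of a vector of signals $s$ to be the sum of its entries. If an agent knows precisely that such a vector lies in a set $\mathcal I$, Bayes' rule gives

$$
\frac{\mu(+1)}{\mu(-1)}=\frac{\sum_{s\in\mathcal I}r^{M(s)}}{\sum_{s\in\mathcal I}r^{-M(s)}}. \tag{1}
$$

**Example 1 (The First Two Rounds).** Suppose an agent knows some signals with margin $m$, and nothing else. By (1), her belief ratio is $r^{2m}$. Call her action $f(m)$. With binary actions, $f(m)=\operatorname{sign}(m)$ for $m\neq0$. With revealed beliefs, $f(m)=r^{2m}/(1+r^{2m})$. In both models,

$$
f(m)\ne f(m')\quad\text{whenever } m>0>m'. \tag{2}
$$

In particular, an action at time zero reveals the signal behind it. Hence

$$
a_{j,0}=f(s_j),\qquad a_{j,1}=f\Big(\sum_{l\in\mathcal N_j}s_l\Big). \tag{3}
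$$

## 3. Hardness of Group Decisions

**Theorem 1 (Binary Actions).** *With binary actions, GROUP-DECISION is NP-hard at time two. On networks of $n$ agents, it is NP-hard even to distinguish*

$$
\mu_{i,2}(+1)<\exp(-\Omega(n))\qquad\text{from}\qquad \mu_{i,2}(-1)<\exp(-\Omega(n)).
$$

*This holds when all signals have the same accuracy $p$, for every fixed rational $p\in(1/2,1)$.*

**Theorem 2 (Revealed Beliefs).** *All assertions of Theorem 1 also hold in the revealed belief model.*

*Proof sketch of Theorems 1 and 2.* The full proof is in Appendix A. We are given a family of triples on $6k$ elements and ask whether $2k$ of them cover every element exactly once. Add the whole ground set to the family, so that a trivial exact cover of size one always exists.

Each set gets an agent whom $i$ cannot observe, and the set counts as chosen if that agent's signal is $+1$. Each element gets two agents with opposite signals, who both keep their opinions if and only if the element is covered exactly once. When $i$ sees that nobody changes her mind, she learns that the chosen sets form an exact cover.

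A block of known signals places the overall margin at $-k$ for the trivial cover and at $3k-2$ for every cover by triples. By (1), the trivial cover alone makes $i$ almost sure that $\theta=-1$. A single cover by triples outweighs it and makes her almost sure that $\theta=+1$. $\square$

**Remark 1.** For fixed $p$, the order of the exponent is the best possible. Every margin lies in $[-n,n]$, so the ratio (1) always lies in $[r^{-2n},r^{2n}]$.

We next record two consequences of the construction. Neither is needed for the theorems.

### 3.1. Undirected Links

Apart from self-observation, the network in Appendix A is acyclic. To obtain an undirected example, let the element agents observe $i$ in place of $\kappa_2$, and then make all links bidirectional. Each element agent still sees four set agents and two signals known to be $+1$. Each auxiliary agent now sees only signals that $i$ knows, with margin $2$, so we prescribe $f(2)$ as her action at time one. The same profiles are consistent with the history, and the posterior is unchanged.

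### 3.2. Other Utility Functions

The calculation of the posterior uses nothing about the actions beyond (2). This yields a dichotomy.

**Corollary 1.** *Fix $p$. Let all agents share a fixed finite action set, utility function and order for breaking ties, and let $g(x)$ be the action taken when $\mu(+1)=x$. If $g(p)=g(1-p)$, then every agent plays $g(p)$ forever. Otherwise, all assertions of Theorem 1 hold for this utility function.*

*Proof.* In the first case, induction on $t$ shows that no action depends on the signals, so every belief stays at $p$ or $1-p$.

For the second case, the beliefs $x$ at which a given action is chosen are described by linear inequalities, so they form an interval. No such interval contains both $1-p$ and $p$. Thus no action is taken both at some $x\le 1-p$ and at some $x\ge p$. This gives (2), so Appendix A applies. For large $k$, the final value of $\mu_{i,2}(+1)$ is below $1-p$ in the NO case and above $p$ in the YES case. The action $a_{i,2}$ therefore tells the two cases apart. $\square$

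## 4. Conclusions and Open Problems

The hardness of Bayesian group decisions is already present when equally informed agents hear each other once and stand their ground. As in the earlier proofs, the hard histories are exponentially unlikely, so the argument does not address the average-case question raised by Hązła et al. (2021). We have also not treated their extension to noisy actions. It would be interesting to know whether pairs of opposed agents can shorten the PSPACE-hardness proof of Hązła et al. (2019).

## Appendix A. Proof of Theorems 1 and 2 (EXACT-COVER Reduction)

A family of subsets of $E$ is an *exact cover* if every element of $E$ lies in exactly one of its members.

**Problem 2 (RXC3).** The input is a set $E$ of $3q$ elements and a family $\mathcal T$ of $3q$ three-element subsets of $E$, such that every element lies in exactly three of them. The question is whether $\mathcal T$ contains an exact cover.

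**Theorem 3 (Gonzalez 1985).** *RXC3 is NP-complete.*

Replacing an instance by an even number of disjoint copies does not change the answer. So we may assume that $|E|=|\mathcal T|=6k$, with $k$ larger than any prescribed constant. Let $Z$ be the number of exact covers contained in $\mathcal T$. Each of them has $2k$ members.

Put $\mathcal T'=\mathcal T\cup\{E\}$. Every element lies in four members of $\mathcal T'$. The exact covers contained in $\mathcal T'$ are $\{E\}$ and the $Z$ covers by triples.

**The network.** There are $n=23k$ agents, all with accuracy $p$.

| Agents | Number | Whom they observe, besides themselves | Signal known to $i$ |
|---|---|---|---|
| a set agent $\tau$ for each $\tau\in\mathcal T'$ | $6k+1$ | nobody | (hidden) |
| auxiliary agents $\kappa_1,\ldots,\kappa_{5k-2}$ | $5k-2$ | nobody | $+1$ |
| element agents $e^+,e^-$ for each $e\in E$ | $12k$ | $\kappa_1,\kappa_2$ and the four set agents $\tau\ni e$ | $+1$ for $e^+$, $-1$ for $e^-$ |
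| agent $i$ | $1$ | all auxiliary and element agents | $+1$ |

**The history.** Agent $i$ has signal $+1$. At time zero, each $j\in\mathcal N_i$ plays $f(s_j)$, with $s_j$ as in the last column. At time one, every auxiliary and element agent repeats her action. Agent $i$ herself plays $f(5k-1)$, as (3) requires.

Since $r^2$ is a fixed rational number, this instance can be written down in polynomial time in either model.

**Fact 1.** *Suppose two agents have signals $+1$ and $-1$ and, besides themselves, observe the same group of even size. Then both repeat their actions at time one if and only if the group's signals have margin zero.*

*Proof.* Let $X$ be the group's margin. By (3), both agents repeat their actions if and only if

$$
f(X+1)=f(1)\quad\text{and}\quad f(X-1)=f(-1).
$$

This holds if $X=0$. Conversely, $X$ is even, so $X\pm1\neq0$. By (2), the two equalities then force $X+1>0>X-1$, so $X=0$. $\square$

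**Fact 2.** *A signal profile $s$ produces the history if and only if it agrees with the last column of the table and $\mathcal C(s)=\{\tau\in\mathcal T':s_\tau=+1\}$ is an exact cover.*

*Proof.* The time-zero part of the history is equivalent to the last column. Given that column, (3) shows that $i$ and the auxiliary agents act as prescribed at time one.

It remains to check the element agents. If $e$ lies in $d$ members of $\mathcal C(s)$, then the six agents observed by $e^+$ and $e^-$ have margin

$$
d-(4-d)+2=2(d-1).
$$

By Fact 1, both $e^+$ and $e^-$ repeat their actions if and only if $d=1$. $\square$

Since $\{E\}$ is an exact cover, the history always has positive probability. Adding up the four rows of the table, a profile that produces the history has margin

$$
M(s)=\big(2|\mathcal C(s)|-(6k+1)\big)+(5k-2)+0+1=2|\mathcal C(s)|-k-2.
$$

So there is one such profile with margin $-k$, there are $Z$ with margin $3k-2$, and there are no others. By (1), in both models,

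$$
\frac{\mu_{i,2}(+1)}{\mu_{i,2}(-1)}=\frac{r^{-k}+Z\,r^{3k-2}}{r^{k}+Z\,r^{2-3k}}. \tag{4}
$$

### A.1. The Posterior in the NO Case

If $Z=0$, the ratio (4) equals $r^{-2k}$. Hence

$$
\mu_{i,2}(+1)<r^{-2k}.
$$

### A.2. The Posterior in the YES Case

If $Z\ge1$, the denominator in (4) is at most $2Zr^k$ and the numerator exceeds $Zr^{3k-2}$. Hence

$$
\mu_{i,2}(-1)<\frac{2Zr^{k}}{Zr^{3k-2}}=2r^{2-2k}.
$$

Since $k=n/23$ and $r>1$ is fixed, both bounds are $\exp(-\Omega(n))$. For large $k$ both are below $1/2$, so in either model $a_{i,2}$ reveals whether $\mathcal T$ contains an exact cover. Theorems 1 and 2 now follow from Theorem 3. $\square$
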